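# Ordinal pattern dependence as a criterion for independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask whether two time series must be independent if their ordinal pattern dependence vanishes at every order. The answer is negative, even for i.i.d. pairs with an analytic copula density uniformly close to one. For Archimedean copulas, we determine exactly which information is lost. The ordinal pattern dependencies of all orders encode the spectrum of a vibrating string built from the generator, while the norming constants of the string remain completely free. Hence the lower Fréchet bound is the only Archimedean copula that they identify. If negative dependence is taken into account as well, orders one and two already characterize independence in this class. This rests on the inequality $(1-\rho)^2\le(1-\tau)^3$ between Spearman's $\rho$ and Kendall's $\tau$, which we prove for all Archimedean copulas. For general copulas, no finite number of orders suffices, even with both signs. Under serial dependence, all orders and both signs together do not suffice.

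## 1. Introduction

Ordinal pattern dependence was proposed in [13] to quantify the co-movement of two time series; see also [14]. At order $h$, it compares the probability that both series show the same ordering in a window of length $h+1$ with the corresponding probability under independence. Betken, Dehling, Nüßgen and Schnurr [1] studied it as a multivariate dependence measure. Their treatment of the concordance axiom was corrected in [18] and is not needed here.

Section 5 of [1] presents a hierarchy of Gaussian autoregressions. In the first, the dependence escapes the contemporaneous correlation but is detected at order one. In the next, it escapes order one but, according to simulations, is detected at order two. The authors indicate how to continue to higher orders. This suggests a question which, to our knowledge, has not been asked: *is every dependence detected at some order, and if not, what do all orders together determine?*

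The closest results come from the theory of quasirandomness, where one can distinguish two lines of work. (I) For i.i.d. pairs, ordinal pattern dependence is determined by the probabilities of the increasing permutation patterns. The patterns of length four characterize independence [9, 19], as do six suitable patterns [2], whereas those of length three do not [9]. Kurečka [10] showed that a finite set of patterns with linearly independent gradients never does. Such perturbation arguments concern finitely many patterns only. (II) For graphs, Shapira and Tyomkyn [16] showed that the densities of all cliques do not force quasirandomness. Their counterexample is a complete multipartite graph limit whose part sizes come from the zeros of an entire function.

In Section 2, we answer the first part of the question by two examples, one of which adapts the idea of [16]. Section 3 answers the second part completely for Archimedean copulas and provides explicit analytic counterexamples arbitrarily close to independence. In Section 4, we show that adding negative dependence repairs the criterion within this class. Section 5 shows the limits of this repair outside the class. Longer proofs are collected in Section 6.

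## 2. Ordinal pattern dependence of all orders

Let $(X_i,Y_i)$, $i\ge1$, be a stationary bivariate process. We write $X=(X_i)_{i\geq1}$ and $\mathbf X^{(h)}=(X_1,\dots,X_{h+1})$, and likewise for $Y$.

### 2.1. Ordinal pattern dependence

The ordinal pattern $\Pi(x)$ of a vector without ties is the permutation which sorts its entries in decreasing order.

**Definition 1** ([1]). The ordinal pattern dependence of order $h\geq 1$ is
$$
\operatorname{OPD}_h(X,Y)=\frac{\Pr\big(\Pi(\mathbf X^{(h)})=\Pi(\mathbf Y^{(h)})\big)-r_h}{1-r_h},\qquad r_h=\sum_\pi\Pr\big(\Pi(\mathbf X^{(h)})=\pi\big)\Pr\big(\Pi(\mathbf Y^{(h)})=\pi\big).
$$

Negative dependence is measured by $\operatorname{OPD}_h(X,-Y)$.

Throughout, each of $X$ and $Y$ is an i.i.d. sequence with a continuous marginal distribution, so that $r_h=1/(h+1)!$. Except in Section 5.2, the pairs $(X_i,Y_i)$ are i.i.d. as well.

We call $n$ points in the plane *concordant* if they can be numbered so that both coordinates strictly increase. We call them *discordant* if they can be numbered so that the first coordinate strictly increases and the second strictly decreases. Let $p_n$ and $q_n$ be the probabilities that $(X_1,Y_1),\dots,(X_n,Y_n)$ are concordant and discordant, respectively, with $p_0=p_1=1$. For $n\geq2$,
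$$
\operatorname{OPD}_{n-1}(X,Y)=\frac{n!\,p_n-1}{n!-1},\qquad \operatorname{OPD}_{n-1}(X,-Y)=\frac{n!\,q_n-1}{n!-1}. \tag{1}
$$
Thus the sequence $(\operatorname{OPD}_h(X,Y))_{h\ge1}$ carries the same information as the entire function
$$
P(z)=\sum_{n\ge0}p_n\frac{z^n}{n!}.
$$
The sequence vanishes identically if and only if $P$ equals
$$
P_0(z)=\sum_{n\ge0}\frac{z^n}{n!^2}=\prod_{k\ge1}(1+b_kz),\qquad b_k=\frac4{j_k^2}. \tag{2}
$$
Here $j_1<j_2<\cdots$ are the positive zeros of the Bessel function $J_0(x)=P_0(-x^2/4)$, and (2) is its classical product expansion. We write $e_n$ for the $n$th elementary symmetric function, so that $e_n(b)=1/n!^2$.

### 2.2. Dependent pairs with vanishing ordinal pattern dependence

Let $R>0$ be a random variable, let $U$ be uniform on $(0,1)$ and independent of $R$, and put
$$
(X_1,Y_1)=\big(RU,\,R(1-U)\big),\qquad m(ds)=s^{-1}\Pr(R\in ds). \tag{3}
$$

**Lemma 1.** *For i.i.d. pairs of the form (3), and with $s_0=0$,*
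$$
p_n=n!\int_{0<s_1<\dots<s_n}\prod_{i=1}^n(s_i-s_{i-1})\,m(ds_1)\cdots m(ds_n). \tag{4}
$$

**Proof.** By exchangeability, $p_n/n!$ is the probability that both coordinates increase with the index. Given $X_i+Y_i=s_i$ for all $i$, the $X_i$ are independent and uniform on $(0,s_i)$. With $X_0=0$, the event in question is $0<X_i-X_{i-1}<s_i-s_{i-1}$ for all $i$. Its conditional probability is $\prod_i(s_i-s_{i-1})/s_i$ if $s_1<\dots<s_n$, and zero otherwise. ∎

**Example 1.** Let $R$ be uniform on $(0,1)$. In other words, a stick is broken at a uniform point, and $X_1,Y_1$ are the lengths obtained by breaking the left piece again. Integrating out $s_1,s_2,\dots$ in (4) by means of
$$
\int_0^s(s-r)r^{i-1}\,dr=\frac{s^{i+1}}{i(i+1)},
$$
we obtain
$$
p_n=n!\int_0^1\frac{s^n}{n!\,(n-1)!}\,\frac{ds}s=\frac1{n!}.
$$
Hence $\operatorname{OPD}_h(X,Y)=0$ for every $h$, although $\operatorname{Corr}(X_1,Y_1)=-1/7$.

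**Example 2.** This is the analogue of the construction in [16]. Divide $(0,1)$ into consecutive intervals of lengths $b_1,b_2,\dots$. Let $X_1$ be uniform on $(0,1)$, and let $Y_1$ be its mirror image about the midpoint of the interval containing it.

Points are concordant if and only if they come from different intervals. Hence $p_n=n!\,e_n(b)=1/n!$. Ordinal pattern dependence vanishes at every order, although each of $X_1,Y_1$ is a function of the other. Moreover,
$$
\operatorname{Corr}(X_1,Y_1)=1-6\,\mathbb E(X_1-Y_1)^2=1-2\sum_kb_k^3=\frac13,
$$
since $\sum_k b_k^3=e_1^3-3e_1e_2+3e_3=1/3$.

## 3. Spectral theory for ordinal pattern dependence of Archimedean pairs

A *generator* is a continuous convex function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. It defines the Archimedean copula
$$
C(u,v)=\psi\big(\psi^{-1}(u)+\psi^{-1}(v)\big).
$$
We use two standard facts. First, by [12], the formula
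$$
\psi(x)=\int(s-x)^+\,m(ds)
$$
is a bijection between generators and positive measures $m$ on $(0,\infty)$ with $\int s\,m(ds)=1$, and $C$ is the survival copula of the pair (3). Second, two generators give the same copula if and only if they differ by a rescaling of the argument, that is, of $R$ [8, Theorem 5.1]. Independence corresponds to $\psi(x)=e^{-cx}$ with $c>0$.

Reversing both coordinates changes none of $p_n$, $q_n$, $\tau$ and $\rho$. We may therefore compute these quantities from (3).

We regard $m$ as the mass distribution of a string which is fixed at $0$ and free at infinity. Its Green operator is
$$
(Kf)(s)=\int\min(s,r)f(r)\,m(dr),\qquad f\in L^2(m).
$$
A finite or infinite sequence $a_1>a_2>\dots>0$ with sum one is called *admissible*.

**Theorem 1.** *Consider i.i.d. pairs with an Archimedean copula.*

*(i) The eigenvalues of $K$ are simple and form an admissible sequence $a=(a_k)$. We have $P(z)=\prod_k(1+a_kz)$, that is,*
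$$
\operatorname{OPD}_h(X,Y)=\frac{(h+1)!^2\,e_{h+1}(a)-1}{(h+1)!-1},\qquad h\geq1.
$$
*Two Archimedean copulas have the same ordinal pattern dependence at all orders if and only if they have the same sequence $a$.*

*(ii) Every admissible sequence $a=(a_k)_{k\in I}$ occurs. The Archimedean copulas with this sequence are in bijection with the families $(\gamma_k)_{k\in I}$ of positive numbers, taken up to a common positive factor.*

The $\gamma_k$ are the norming constants of the string. The proof is based on the following inverse spectral theorem of Eckhardt, which extends Krein's theory to strings that may have infinite mass near both ends.

**Proposition 1** ([3, Section 2 and Theorem 4.1]). *Let $\omega$ be a positive Borel measure on $(0,1)$ with $0<\int x(1-x)\,\omega(dx)<\infty$. Let $G$ be the integral operator on $L^2(\omega)$ with kernel $\min(x,y)(1-\max(x,y))$.*

*The eigenvalues $a_1>a_2>\cdots$ of $G$ are positive and simple, and their sum is $\int x(1-x)\,\omega(dx)$. The eigenfunctions, extended to $(0,1)$ by $u_k=Gu_k/a_k$, can be normalized by $u_k(x)/x\to1$ as $x\to0$. Put $\gamma_k=\int u_k^2\,d\omega$.*

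*Conversely, any finite or infinite, strictly decreasing, summable sequence of positive numbers $a_k$, together with arbitrary positive numbers $\gamma_k$, arises from exactly one such $\omega$.*

**Proof of Theorem 1.** Let $\omega$ be the image of $(1+s)^2m(ds)$ under $x=s/(1+s)$. Since $x(1-x)=s/(1+s)^2$, this identifies generators with the measures $\omega$ satisfying $\int x(1-x)\,d\omega=1$. In the variable $s$, the kernel of $G$ is
$$
\frac{\min(s,s')}{(1+s)(1+s')}.
$$
Thus the unitary map $f\mapsto f/(1+s)$ from $L^2(m)$ to $L^2(\omega)$ transforms $K$ into $G$. By Proposition 1, the eigenvalues of $K$ are simple and form an admissible sequence.

Next, we use the classical Fredholm expansion, which we justify briefly. We have $K=TT^*$, where $(Tg)(s)=\int_0^sg(r)\,dr$ maps $L^2(0,\infty)$ to $L^2(m)$. The operator $T$ is Hilbert–Schmidt because $\int s\,dm=1$. Its singular value decomposition provides orthonormal systems $(\varphi_k)$ and $(g_k)$ such that
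$$
1_{(0,s)}=\sum_k\sqrt{a_k}\,\varphi_k(s)\,g_k\quad\text{in }L^2(0,\infty)
$$
for all $s$ in a set of full $m$-measure. For $s,s'$ in this set, taking inner products gives $\min(s,s')=\sum_ka_k\varphi_k(s)\varphi_k(s')$. By the Cauchy–Binet formula,
$$
\det\big(\min(s_i,s_l)\big)_{i,l\le n}=\sum_{k_1<\dots<k_n}a_{k_1}\cdots a_{k_n}\Big(\det\big(\varphi_{k_l}(s_i)\big)_{i,l\le n}\Big)^2.
$$
The left-hand side is symmetric in the $s_i$ and equals $\prod_i(s_i-s_{i-1})$ for $s_1\le\dots\le s_n$. By Lemma 1, its integral with respect to $m^{\otimes n}$ is $p_n$. Each squared determinant on the right has integral $n!$. Hence $p_n=n!\,e_n(a)$. Since the zeros of $P$ determine $a$, this proves (i).

By Proposition 1, generators correspond bijectively to pairs $(a,\gamma)$ with $a$ admissible and $\gamma$ positive. In the variable $s$, we have $\gamma_k=\int f_k^2\,dm$, where $f_k=Kf_k/a_k$ is normalized by $f_k(s)/s\to1$ as $s\to0$.

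Replacing $R$ by $cR$ replaces $m$ by the measure $m_c$ with $\int g\,dm_c=c^{-1}\int g(cs)\,m(ds)$. The eigenvalues are unchanged, and the normalized eigenfunctions become $cf_k(s/c)$. Thus every $\gamma_k$ is multiplied by $c$. Since these rescalings are exactly the changes that preserve the copula, (ii) follows. ∎

**Corollary 1.** *(i) The Archimedean copulas with $\operatorname{OPD}_h(X,Y)=0$ for all $h$ are parametrized by all infinite positive sequences, up to a common factor.*

*(ii) The copula $\max(u+v-1,0)$ is determined within the Archimedean class by its ordinal pattern dependencies. Every other Archimedean copula shares them with a continuum of others.*

*(iii) For each $H$, every vector sufficiently close to $0\in\mathbb R^H$ equals $(\operatorname{OPD}_h(X,Y))_{h\le H}$ for some Archimedean copula.*

**Proof.** For (i), take $a=b$ in Theorem 1. For (ii), the parameter set is a single point if $a=(1)$ and a continuum otherwise. The sequence $a=(1)$ belongs to constant $R$, which gives the stated copula.

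For (iii), let $n=H+1$ and write $P_0=QS$ with $Q(z)=\prod_{k\le n}(1+b_kz)$. Define $p_2,\dots,p_n$ from the prescribed vector by (1). There is a unique polynomial $\tilde Q$ of degree at most $n$ with
$$
\tilde Q(z)S(z)=\sum_{k\le n}p_k\frac{z^k}{k!}+O(z^{n+1}).
$$
It is close to $Q$, so it has $n$ simple negative zeros close to those of $Q$. Hence $\tilde QS=\prod_k(1+a_kz)$ for a strictly decreasing positive sequence with sum $p_1=1$. Now apply Theorem 1. ∎

In particular, for every $h$ there are i.i.d. pairs whose dependence is first detected at order $h$.

**Remark 1.** An Archimedean copula is determined by its Kendall distribution [5]. The moments of this distribution are the probabilities that one given observation exceeds $n$ others in both coordinates. Corollary 1 shows that identifiability is lost when these probabilities are replaced by the probabilities $p_n$.

Examples 1 and 2 do not have full support. The next theorem gives explicit counterexamples that are regular and arbitrarily close to independence.

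**Theorem 2.** *Let $j$ be a positive zero of $J_0$, and put $\lambda=j^2/4$ and $\varphi(s)=J_0(je^{-s/2})$. For $t>0$, define*
$$
D(s)=1+t\int_0^s\varphi(r)^2e^{-r}dr,\qquad E(s)=1+\frac t\lambda\int_0^s\varphi'(r)^2dr,\qquad \sigma(s)=\int_0^s\frac{D(r)^2}{E(r)^2}\,dr.
$$
*Then the equations*
$$
\psi_t''(\sigma(s))=\frac{E(s)^4}{D(s)^4}\,e^{-s},\qquad \psi_t(\infty)=\psi_t'(\infty)=0
$$
*define a generator, and its copula $C_t$ satisfies $\operatorname{OPD}_h(X,Y)=0$ for all $h$. The copulas $C_t$ differ from each other and from the independence copula. Their densities are real analytic on $(0,1)^2$, are bounded away from zero and infinity, and converge uniformly to one as $t\to0$.*

The construction is a version for strings of the classical double commutation method, which changes a single norming constant; see [6]. We give a direct proof, independent of Proposition 1, in Section 6.

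## 4. Ordinal pattern dependence in contrast to Kendall's $\tau$ and Spearman's $\rho$

As suggested in [1], one may consider $Y$ and $-Y$ simultaneously. At order one this adds nothing, since $p_2+q_2=1$. At order two, it excludes every dependent copula in Corollary 1(i).

**Theorem 3.** *Consider i.i.d. pairs with an Archimedean copula and $\operatorname{OPD}_1(X,Y)=0$. Then*
$$
\operatorname{OPD}_2(X,Y)\le\operatorname{OPD}_2(X,-Y),
$$
*with equality if and only if $X$ and $Y$ are independent. In particular, within the Archimedean class, independence is equivalent to*
$$
\operatorname{OPD}_1(X,Y)=\operatorname{OPD}_2(X,Y)=\operatorname{OPD}_2(X,-Y)=0.
$$

We first express these quantities through Kendall's $\tau$ and Spearman's $\rho$ of $(X_1,Y_1)$. The following is a form of the classical description of $\rho$ by three observations; see [7].

**Lemma 2.** *For i.i.d. pairs with an arbitrary copula $C$,*
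$$
\operatorname{OPD}_1(X,Y)=\tau,\qquad \operatorname{OPD}_2(X,Y)-\operatorname{OPD}_2(X,-Y)=\tfrac35(3\tau-\rho).
$$

**Proof.** The first identity is $\tau=2p_2-1$. For the second, assume uniform marginals and put $Z=C(X_1,Y_1)$. Conditioning on the middle one of three points gives
$$
p_3=6\,\mathbb E\big[Z(1-X_1-Y_1+Z)\big],\qquad q_3=6\,\mathbb E\big[(X_1-Z)(Y_1-Z)\big].
$$
Since $\mathbb EZ=(1+\tau)/4$ and $\mathbb EX_1Y_1=(3+\rho)/12$, we obtain
$$
p_3-q_3=6\,\mathbb E[Z-X_1Y_1]=\tfrac12(3\tau-\rho).
$$
Now use (1). ∎

For general copulas, $\tau=0$ is compatible with every $\rho\in[-1/2,1/2]$; see [15]. In the Archimedean class, a second operator provides a constraint.

**Proposition 2.** *Let $\psi$ be a generator and $f(s)=m((s,\infty))$, so that $f=-\psi'$ almost everywhere. The Hankel operator $\Gamma$ on $L^2(0,\infty)$ with kernel $2f(x+y)$ is Hilbert–Schmidt, and*
$$
1-\tau=\operatorname{tr}\Gamma^2,\qquad 1-\rho=\operatorname{tr}\Gamma^3.
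$$
*Consequently, every Archimedean copula satisfies*
$$
(1-\rho)^2\le(1-\tau)^3, \tag{5}
$$
*with equality only for the independence copula.*

**Proof.** By Lemma 1,
$$
p_2=\iint\big(ss'-\min(s,s')^2\big)\,m(ds)\,m(ds')=1-2\int_0^\infty rf(r)^2\,dr.
$$
This gives the known formula $1-\tau=4\int rf(r)^2dr$; see [4]. The right-hand side equals $\iint4f(x+y)^2\,dx\,dy$. Thus $\Gamma$ is Hilbert–Schmidt, and the first identity holds.

Let $\xi_1,\xi_2,\xi_3$ be independent with density $f$, that is, with survival function $\psi$. The variables $\psi(\xi_i)$ are uniform, so
$$
\frac{3+\rho}{12}=\iint C(u,v)\,du\,dv=\mathbb E\,\psi(\xi_1+\xi_2)=\Pr(\xi_3>\xi_1+\xi_2).
$$
At most one $\xi_i$ exceeds the sum of the other two. Hence $(1-\rho)/4$ is the probability that $\xi_1,\xi_2,\xi_3$ are the sides of a triangle. Such triples are parametrized by $(x+y,\,y+z,\,z+x)$ with $x,y,z>0$, and this map has Jacobian $2$. Therefore
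$$
1-\rho=8\iiint f(x+y)f(y+z)f(z+x)\,dx\,dy\,dz=\operatorname{tr}\Gamma^3.
$$

The operator $\Gamma$ is self-adjoint and non-zero. Its real eigenvalues $\theta_k$ satisfy
$$
\Big|\sum_k\theta_k^3\Big|\le\max_k|\theta_k|\sum_k\theta_k^2\le\Big(\sum_k\theta_k^2\Big)^{3/2}.
$$
This proves (5), and equality forces $\Gamma$ to have rank one.

In that case, since $f\ge0$, we have $f(x+y)=g(x)g(y)$ almost everywhere for some $g\ge0$. Integration over $y$ shows that $g$ is a multiple of $\psi$. Thus $f(x+y)=c\,\psi(x)\psi(y)$ almost everywhere, with $c>0$. Integrating over $y\in(0,\delta)$ and using continuity, we find
$$
\psi(x)-\psi(x+\delta)=c\,\psi(x)\int_0^\delta\psi(y)\,dy\qquad\text{for all }x,\delta>0.
$$
Dividing by $\delta$ and letting $\delta\to0$ yields $\psi'=-c\psi$. Hence $\psi(x)=e^{-cx}$. ∎

**Proof of Theorem 3.** By Lemma 2, $\tau=0$ and $\operatorname{OPD}_2(X,-Y)-\operatorname{OPD}_2(X,Y)=3\rho/5$. By Proposition 2, $\rho\ge0$, with equality only under independence. Conversely, under independence all these quantities vanish. ∎

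**Remark 2.** After a Fourier transform, the integral inequality behind (5) is a radial case of Lieb's sharp Sobolev inequality for $\dot H^{1/2}(\mathbb R^3)$ [11]. The proof above does not use that result.

**Remark 3.** Example 2 has the largest Spearman's $\rho$ among all copulas with $\operatorname{OPD}_1(X,Y)=\operatorname{OPD}_2(X,Y)=0$. Indeed, let $r\ge q_3$ be the probability that the first of three points is discordant with each of the other two. Inclusion–exclusion gives
$$
p_3=1-3q_2+3r-q_3\ge1-3q_2+2q_3.
$$
For $q_2=1/2$ and $p_3=1/6$, this yields $q_3\le1/3$. Hence $\rho=2(q_3-p_3)\le1/3$.

## 5. Positive and negative ordinal pattern dependence beyond the Archimedean class

### 5.1. The case of finitely many orders

The example in [9], in which all patterns of length three are equally likely, shows that Theorem 3 fails for general copulas. One might hope that a few more orders would restore it. This is not the case.

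**Theorem 4.** *For every $H\ge1$, there are smooth probability densities on $[0,1]^2$ which are not of product form and whose i.i.d. samples satisfy*
$$
\operatorname{OPD}_h(X,Y)=\operatorname{OPD}_h(X,-Y)=0,\qquad h=1,\dots,H.
$$
*They can be chosen arbitrarily close to one in the supremum norm.*

In combinatorial terms, no finite set of monotone patterns forces quasirandomness. The criterion of [10] does not apply here, because already the gradients of $p_2,p_3,q_3$ at independence are linearly dependent. The proof, given in Section 6, supplies the missing directions by second-order effects of small oscillations.

### 5.2. The case of serial dependence

If the pairs are allowed to be serially dependent, all orders and both signs can be made to vanish at once.

**Proposition 3.** *There is a stationary, $1$-dependent process $(X_i,Y_i)$ such that $X$ and $Y$ are each i.i.d. uniform on $(0,1)$ and are not independent of each other, while*
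$$
\operatorname{OPD}_h(X,Y)=\operatorname{OPD}_h(X,-Y)=0\qquad\text{for all }h\ge1.
$$

**Proof.** We use a recursion of the type underlying Shearer's construction [17]. For $w=(x,y)$ and $w'=(x',y')$ in $[0,1]^2$, put
$$
g(w,w')=\tfrac14(2x-1)(2x'-1)(y-y').
$$
Define functions $d_n(w_1,\dots,w_n)$ by
$$
d_0=d_1=1,\qquad d_n=d_{n-1}+g(w_{n-1},w_n)\,d_{n-2}.
$$
Since $|g|\le1/4$, induction gives $d_n\ge d_{n-1}/2>0$. Explicitly, $d_n$ is the sum of the products $\prod g(w_i,w_{i+1})$ over all collections of disjoint pairs $\{i,i+1\}\subseteq\{1,\dots,n\}$. The empty collection contributes $1$.

Integrating over $w_k$ removes all terms containing $w_k$ and leaves
$$
d_{k-1}(w_1,\dots,w_{k-1})\,d_{n-k}(w_{k+1},\dots,w_n).
$$
Hence the $d_n$ are the joint densities of a stationary, $1$-dependent process. Integrating over all first coordinates, or over all second coordinates, removes every non-empty product. Thus $X$ and $Y$ are each i.i.d. uniform. They are dependent because $d_2=1+g$ is not constant.

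Finally, a product containing $g(w_i,w_{i+1})$ changes sign when $w_i$ and $w_{i+1}$ are exchanged. It therefore integrates to zero over every event which is invariant under permutations of the points. Concordance and discordance are such events, so $p_n=q_n=1/n!$. ∎

## 6. Proofs

**Proof of Theorem 2.** Write $\mu(s)=e^{-s}$ and $\kappa=E/D$. Bessel's equation gives $\varphi''=-\lambda\mu\varphi$. Moreover, $\varphi(0)=0$, $\varphi'(0)\ne0$, $\varphi$ is bounded, and $\varphi'(s)=O(e^{-s})$. Differentiation shows that
$$
E=D+t\varphi\varphi'/\lambda. \tag{6}
$$

*Step 1: Bounds.* Since $D,E\ge1$, equation (6) gives $|\log\kappa(s)|\le Ate^{-s}$ with a constant $A$ depending only on $j$. Hence $\sigma(s)-s$ is bounded and tends to zero uniformly as $t\to0$. In particular, $\sigma$ is an analytic bijection of $[0,\infty)$ with positive derivative.

It follows that $\log(e^r\psi_t''(r))$ is bounded and tends to zero uniformly as $t\to0$. By integration, the same holds for $\log(-e^r\psi_t'(r))$. Once we know that $\psi_t(0)=1$, the density of $C_t$ at $(\psi_t(x),\psi_t(y))$ is
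$$
\frac{\psi_t''(x+y)}{\psi_t'(x)\,\psi_t'(y)},
$$
and all assertions about this density follow.

*Step 2: A differential equation for the generating function.* Let $m_t(dr)=\psi_t''(r)\,dr$. Define the coefficients $p_n$ of a power series $P_t(z)=\sum_np_nz^n/n!$ by (4) with $m=m_t$, and $p_0=1$. We do not yet assume that $p_1=\int r\,dm_t=\psi_t(0)$ equals one.

Fix $z>0$. Suppose that $v\in C^2[0,\infty)$ satisfies
$$
v''=z\psi_t''v,\qquad v(\infty)=1,\qquad v'(\infty)=0. \tag{7}
$$
Then $v$ is bounded and
$$
v(x)=1+z\int_x^\infty(r-x)v(r)\,m_t(dr).
$$
Iterating this equation at $x=0$ produces the series $P_t(z)$. The remainder after $n$ steps is at most $\|v\|_\infty\big(z\int r\,dm_t\big)^n/n!$. Hence $v(0)=P_t(z)$.

*Step 3: Solving the equation.* The function $u(s)=P_0(ze^{-s})$ satisfies $u''=z\mu u$, $u(\infty)=1$ and $u'(\infty)=0$. Put
$$
W=\frac{\varphi u'-\varphi'u}{\lambda+z},\qquad \tilde u=\frac{Du-t\varphi W}{E}.
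$$
Then $W'=\mu\varphi u$, and therefore $(Du-t\varphi W)'=Du'-t\varphi'W$. Using $E'=t\varphi'^2/\lambda$ and (6), we obtain
$$
\tilde u'=\frac D{E^2}\Big(Eu'-t\varphi'W-\frac t\lambda\varphi'^2u\Big)=\frac D{E^2}\Big(Du'+\frac{zt}\lambda\varphi'W\Big).
$$
Thus
$$
\kappa^2\tilde u'=u'+\frac{zt\,\varphi'W}{\lambda D}.
$$
A second differentiation gives
$$
(\kappa^2\tilde u')'=z\mu\Big(u-\frac{t\varphi W}D\Big)\Big(1+\frac{t\varphi\varphi'}{\lambda D}\Big)=z\mu\kappa^2\tilde u.
$$

Define $v$ by $v(\sigma(s))=\tilde u(s)$. Since $\sigma'=\kappa^{-2}$, we have
$$
v''(\sigma(s))=z\kappa^4\mu\,\tilde u(s)=z\,\psi_t''(\sigma(s))\,v(\sigma(s)).
$$
As $s\to\infty$, we have $W\to0$ and $\kappa\to1$. Hence $v$ satisfies (7).

At $s=0$, we have $\varphi=0$ and $D=E=1$. By Step 2,
$$
P_t(z)=v(0)=u(0)=P_0(z).
$$
This holds for all $z>0$, so $P_t=P_0$. The coefficient of $z$ shows that $\psi_t(0)=1$, so $\psi_t$ is a generator. The remaining coefficients show that ordinal pattern dependence vanishes at every order.

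*Step 4: The copulas are distinct.* By (6) and the equation for $\varphi$,
$$
\kappa^2\mu=\mu-\frac t{\lambda^2}\Big(\frac{\varphi'^2}D\Big)'.
$$
Consequently,
$$
-\psi_t'(0)=\int_0^\infty\kappa^2\mu\,ds=1+\frac{t\,\varphi'(0)^2}{\lambda^2},\qquad \psi_t''(0)=1.
$$
The ratio $\psi'(0)^2/\psi''(0)$ is invariant under rescaling and equals one for the independence copula. For $\psi_t$, it exceeds one and is strictly increasing in $t$. ∎

**Proof of Theorem 4.** We may assume that $N=H+1\ge3$. Write $w\prec w'$ if both coordinates of $w$ are smaller than those of $w'$. For a bounded function $c$ on $[0,1]^2$, put
$$
F_n(c)=\int_{w_1\prec\dots\prec w_n}\prod_{i=1}^nc(w_i)\,dw_i,\qquad G_n(c)=F_n(\tilde c),
$$
where $\tilde c(x,y)=c(x,1-y)$. For a probability density $c$, we have $p_n=n!F_n(c)$ and $q_n=n!G_n(c)$. Let $d=2N-2$ and
$$
\Phi=(F_1,\dots,F_N,G_3,\dots,G_N)\in\mathbb R^d.
$$
Since $F_1(c)=\int c$ and $p_2+q_2=1$, it suffices to find a smooth, non-product $c$ close to one with $\Phi(c)=\Phi(1)$.

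*Step 1: Expansion.* The increasing $i$-tuples in a rectangle of area $S$ have volume $S^i/i!^2$. Expanding the product in $F_n(1+\delta)$ therefore gives, for $\|\delta\|_1\le1$,
$$
F_n(1+\delta)=F_n(1)+\int\delta\,K_{n-1}+\iint_{w\prec w'}\delta(w)\delta(w')K_{n-2}(w,w')\,dw\,dw'+O(\|\delta\|_1^3). \tag{8}
$$
Here $K_{-1}=0$, $K_r(w)=K_r(w,w)$, and
$$
K_r(w,w')=\sum_{i+l+k=r}\frac{(xy)^i\,\big((x'-x)(y'-y)\big)^l\,\big((1-x')(1-y')\big)^k}{(i!\,l!\,k!)^2}.
$$
With $\tilde K_r(x,y)=K_r(x,1-y)$, define polynomial maps $L,M:[0,1]^2\to\mathbb R^d$ by
$$
L=\big((K_{n-1})_{n=1}^N,\ (\tilde K_{n-1})_{n=3}^N\big),\qquad M=\big((K_{n-2})_{n=1}^N,\ (-\tilde K_{n-2})_{n=3}^N\big).
$$

*Step 2: The vectors $L(w)$ and $M(w)$, $w\in(0,1)^2$, span $\mathbb R^d$.* Suppose that $(\alpha_1,\dots,\alpha_N,\beta_3,\dots,\beta_N)$ is orthogonal to all of them. By continuity, this also holds at $x=0$, where $K_r(0,y)=(1-y)^r/r!^2$. Put
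$$
A(y)=\sum_{n=1}^N\frac{\alpha_ny^{n-1}}{(n-1)!^2},\qquad B(y)=\sum_{n=3}^N\frac{\beta_ny^{n-1}}{(n-1)!^2}.
$$
The operator $\Lambda g=(yg')'$ maps $y^r/r!^2$ to $y^{r-1}/(r-1)!^2$ and annihilates constants. The two orthogonality relations thus read
$$
A(1-y)+B(y)=0,\qquad (\Lambda A)(1-y)-(\Lambda B)(y)=0.
$$
The first gives $(\Lambda A)(1-y)=B'(y)-(1-y)B''(y)$. Since $\Lambda B=B'+yB''$, the second reduces to $B''=0$. But $B$ has no constant or linear term. Hence $B=0$, and then $A=0$, which proves the claim.

The span of the $L(w)$ equals the space of all $\int gL$ with $g$ a polynomial, because both spaces have the same orthogonal complement. Thus there are distinct points $w_1,\dots,w_J\in(0,1)^2$ and a linear map $v\mapsto(g_v,\theta_1(v),\dots,\theta_J(v))$, with $g_v$ a polynomial, such that
$$
\int g_vL+\sum_{j=1}^J\theta_j(v)M(w_j)=v\qquad\text{for all }v\in\mathbb R^d. \tag{9}
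$$
Fix a further point $w_0\in(0,1)^2$, different from these.

*Step 3: Local oscillations.* Let $\chi\ne0$ be a smooth, compactly supported function on $\mathbb R$ with $\int\chi=0$. Put
$$
Z(x,y)=\chi(x+y)\,\chi(2(x-y)),\qquad \zeta=\partial_x\partial_yZ.
$$
The function $\zeta$ has zero marginals. Since $\int Z=0$, it is orthogonal to all polynomials of degree at most two. Moreover, $\int_{w\prec w'}\zeta(w)\,dw=Z(w')$, so that
$$
I(\zeta):=\iint_{w\prec w'}\zeta(w)\zeta(w')\,dw\,dw'=-\int\partial_xZ\,\partial_yZ=\frac34\int\chi^2\int\chi'^2>0.
$$
We normalize $\chi$ so that $I(\zeta)=1$. Since $\int\zeta=0$, reflecting the second coordinate changes the sign of $I$. Define
$$
\zeta_\theta(x,y)=\begin{cases}\sqrt\theta\,\zeta(x,y),&\theta\ge0,\\ \sqrt{-\theta}\,\zeta(x,-y),&\theta<0.\end{cases}
$$
Then $I(\zeta_\theta)=\theta$, reflection turns $\zeta_\theta$ into $\zeta_{-\theta}$, and $\theta\mapsto\zeta_\theta$ is continuous in the supremum norm.

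Fix a small $\eta>0$, put $\theta_0=\eta$, and let $\mathcal B$ be the closed ball in $\mathbb R^d$ with center $-\eta M(w_0)$ and radius $\eta$. For $v\in\mathcal B$ and $\varepsilon>0$, set $\theta_j=\theta_j(v)$ for $j\geq1$ and
$$
c_{\varepsilon,v}=1+\varepsilon^4g_v+\sum_{j=0}^J\delta_j,\qquad \delta_j(w)=\zeta_{\theta_j}\Big(\frac{w-w_j}\varepsilon\Big).
$$
For small $\varepsilon$, the supports of the $\delta_j$ are disjoint and lie inside the square.

We apply (8) to $\delta=c_{\varepsilon,v}-1$. All of the following estimates are uniform in $v\in\mathcal B$.

- We have $\|\delta\|_1=O(\varepsilon^2)$. Hence the remainder, and all quadratic terms involving $g_v$, are $O(\varepsilon^6)$.
- By the vanishing moments of $\zeta$, we have $\int\delta_jK_{n-1}=O(\varepsilon^5)$.
- In the quadratic term containing $\delta_j(w)\delta_l(w')$, we may replace $K_{n-2}(w,w')$ by $K_{n-2}(w_j,w_l)$ at a cost of $O(\varepsilon^5)$.
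- The remaining integral $\iint_{w\prec w'}\delta_j(w)\delta_l(w')$ equals $\varepsilon^4\theta_j$ if $j=l$. It is zero if $j\ne l$, because $w'\mapsto\int_{w\prec w'}\delta_j(w)\,dw$ vanishes outside an $O(\varepsilon)$-neighborhood of $w_j$.

The same computation applies to $G_n$ after reflection, which changes the sign of every $\theta_j$. Together with (9), we obtain
$$
\varepsilon^{-4}\big(\Phi(c_{\varepsilon,v})-\Phi(1)\big)=v+\eta M(w_0)+r_\varepsilon(v),
$$
where $r_\varepsilon$ is continuous and $\sup_{\mathcal B}|r_\varepsilon|=O(\varepsilon)$.

*Step 4: Conclusion.* For small $\varepsilon$, the map $v\mapsto-\eta M(w_0)-r_\varepsilon(v)$ sends $\mathcal B$ into itself. By Brouwer's theorem, it has a fixed point $v$. The smooth function $c=c_{\varepsilon,v}$ then satisfies $\Phi(c)=\Phi(1)$.

On $\mathcal B$ we have $\theta_j=O(\eta)$, so $\|c-1\|_\infty=O(\sqrt\eta+\varepsilon^4)$. Choosing first $\eta$ and then $\varepsilon$ small makes $c$ a probability density as close to one as desired.

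Finally, the $\delta_j$ have zero marginals, so the product of the marginal densities of $c$ is $1+O(\varepsilon^4)$. On the other hand, the term $\delta_0$ gives
$$
\|c-1\|_\infty\ge\sqrt\eta\,\|\zeta\|_\infty-O(\varepsilon^4).
$$
Hence $c$ is not of product form when $\varepsilon$ is small. ∎

## 7. Conclusion and Outlook

Ordinal pattern dependence does not characterize independence, even if all orders are used and the pairs are i.i.d. with an analytic copula density. In the Archimedean class, it determines the eigenvalues of the associated string and nothing else. Within this class, negative dependence of order two supplies what is missing for a criterion of independence. It is therefore worthwhile to compute both signs, even if only positive co-movement is of interest.

One case is not settled by our results. We do not know whether an i.i.d. pair with a general copula must be independent if $\operatorname{OPD}_h(X,Y)$ and $\operatorname{OPD}_h(X,-Y)$ both vanish for *all* $h$. Theorem 4 excludes every finite version of this statement. However, its proof gives no lower bound on the distance to independence that is uniform in $H$, so we cannot pass to the limit. It would also be interesting to know whether all orders together characterize independence for stationary Gaussian processes such as those considered in [1].
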